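# Copeland Dueling Bandits When the Uniform Prior Is True

Claude

*Autonomous unpublished manuscript*

## Abstract

Double Thompson Sampling (D-TS) starts from independent uniform priors on the entries of the preference matrix. We ask how much regret is unavoidable when the matrix really is drawn from this prior. For every number of arms $K\ge2$ and every horizon $T\ge1$, we show that the optimal Bayesian Copeland regret is, up to absolute constants,
$$\frac{\log\binom{T+K^2}{T}}{\sqrt{K\log K}}+\sqrt{\frac{T\log K}{K^3}}.$$
In particular, the coefficient of $\sqrt T$ tends to zero as arms are added. For fixed $K$, the optimal regret equals an explicit multiple of the optimal two-armed regret, up to $O(\log^2T)$. Finally, we show that under their own prior, D-TS and D-TS$^+$ asymptotically exceed the optimum by a factor of order at least $K^2\sqrt{\log T}$ for every $K\ge5$.

## 1 Introduction

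In a dueling bandit problem [2], a learner repeatedly compares two of $K$ arms and sees a noisy outcome. When no arm beats all the others, a standard target is a Copeland winner, an arm with the most pairwise victories [3, 4]. Wu and Liu [1] introduced D-TS for this problem. It keeps a beta posterior for each pair, starting from the uniform prior, and has logarithmic regret on every fixed matrix without ties.

Since D-TS is Bayesian, one can ask what happens when its prior is correct. What is the best possible average regret, and does D-TS achieve it? For classical bandits with a smooth prior, Lai [5] showed that the optimum has order $\log^2T$.

Results for a fixed matrix do not answer the question. The optimal coefficient of $\log T$ can grow like the inverse square of a gap, and its prior mean is infinite. Moreover, the refined bound of [1] is most useful when a winner loses to few arms, whereas under the prior a winner loses to almost half of them.

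We show that the optimal regret has two sources. The first is the search for a high-scoring arm in a random tournament. The second is a near-tie that decides the winner. Such a near-tie is rare: unless it lies between two arms that are otherwise level at the top, some arm is a winner under both of its orientations. D-TS spends many comparisons on near-ties of the harmless kind.

Our contributions are as follows.

- We determine the optimal Bayesian regret up to absolute constants for all $K$ and $T$ (Theorem 1). It is attained by an algorithm that we call Screen–Race–Duel (SRD).
- We reduce the $K$-armed problem to the two-armed one, with the exact leading coefficient (Proposition 1).
- We prove that D-TS and D-TS$^+$ are suboptimal under their own prior, in both $K$ and $T$ (Theorem 2).

## 2 Related Work

Zoghi et al. [3] gave logarithmic regret bounds for Copeland dueling bandits, and Komiyama et al. [4] found the optimal coefficient of $\log T$ at a fixed matrix. Together with [1], these are the closest results. Bengs et al. [6] study the identification of a Copeland winner. Sharper results such as [7, 8] use a Condorcet winner, which exists with probability $K2^{1-K}$ under our prior. Lekang and Lamperski [9] bound the regret of Thompson Sampling for other notions of winner. In classical Bayesian bandits, Thompson Sampling is 2-competitive for mistakes [10], but it can be far from optimal in structured problems [11]. We know of no earlier characterization of Bayesian Copeland regret.

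The components of SRD have precedents. Screening by sequential tests resembles the search for a biased coin [12]. Elimination by score intervals is the idea behind SAVAGE [13] and preference-based racing [14]. The two-armed problem is a version of Anscombe's problem [15] with zero-one loss, and our stopping boundary for it is of the type used in [5].

For random tournaments, Huber [16] located the maximum score, and Malinovsky and Moon [17] proved that it is unique with probability tending to one. Our count of pivotal pairs adapts their count of ties. We also use the negative association of scores [18]. Finding a maximum-score vertex takes order $K^2$ queries in the worst case [19]. Our lower bound requires an average-case tradeoff between queries and score.

## 3 System Model

The arms are $1,\dots,K$. The probabilities $p_{ij}$, $i<j$, are independent and uniform on $[0,1]$, with $p_{ji}=1-p_{ij}$ and $p_{ii}=1/2$. In slot $t$, the learner picks arms $a_t^{(1)},a_t^{(2)}$, possibly equal, and observes which is preferred. Arm $i$ is preferred to $j$ with probability $p_{ij}$.

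Arm $i$ *beats* $j$ if $p_{ij}>1/2$. This defines a uniformly random tournament $G$. The gaps $\Delta_e=|p_{ij}-1/2|$ of the pairs $e=\{i,j\}$ are independent, uniform on $[0,1/2]$, and independent of $G$. The score $S_i$ is the number of arms that $i$ beats. The *winners* are the arms of score $S^*=\max_iS_i$.

For a possibly randomized algorithm $\Gamma$, define its loss and regret by
$$L_\Gamma(T)=\mathbb E\sum_{t=1}^T\Big[S^*-\tfrac12\big(S_{a_t^{(1)}}+S_{a_t^{(2)}}\big)\Big],\qquad R_\Gamma(T)=\frac{L_\Gamma(T)}{K-1}.$$
Thus $R_\Gamma$ is the regret of [1], averaged over the prior. Let $R^*(K,T)=\inf_\Gamma R_\Gamma(T)$ and $v(T)=R^*(2,T)$. An algorithm attaining $v(T)$ can be computed by backward induction.

Throughout, $c,C$ are positive absolute constants that may change from line to line, and $\asymp$ means equality up to such constants. We write
$$\ell=\log K,\quad \Lambda=\log(KT),\quad m=\tfrac{K-1}2,\quad g=\sqrt{K\ell/2},\quad s=\sqrt{K/\ell},\quad \Phi=\log\tbinom{T+K^2}{T}.$$
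The top scores lie near $m+g$, with spacings of order $s$. Note that $gs\asymp K$ and $g\asymp s\ell$. With $a=\min(T,K^2)$ and $b=\max(T,K^2)$, the usual bounds on binomial coefficients give
$$\Phi\asymp a\log(eb/a).\tag{1}$$

## 4 Screen–Race–Duel

### 4.1 SRD Algorithm

SRD uses a large absolute constant $K_0$ and an odd absolute constant $\kappa$, both fixed in the proofs. Set
$$\mu=\frac g{K-1},\quad \rho=\min\Big(1,\frac T{K^2}\Big),\quad \delta=\frac12\min\Big(1,\frac{K^2}T\Big),\quad h=\frac{13\log(1/\delta)}\mu,\quad \epsilon_n=\sqrt{\frac{3\Lambda}n}.$$
Each phase uses fresh observations, and play stops after $T$ slots.

**Phase 1 (screen).** If $K<K_0$ or $T\ge K^{12}$, let the list $\mathcal L$ contain all arms. Otherwise, if $T\le K^{1.99}$, let $\mathcal L=\{1\}$. In the remaining case, test each arm $i$ independently with probability $\rho$, as follows.

1. In trial $r$, draw a uniformly random opponent and compare it with $i$ exactly $\kappa$ times. Let $Y_r$ indicate that $i$ wins the majority.
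2. Reject $i$ as soon as $W_n=\sum_{r\le n}(Y_r-\frac12-0.97\mu)\le-h$.
3. Put $i$ in $\mathcal L$ if it survives $\lceil K^{3/2}\rceil$ trials.

If $\mathcal L$ is empty, play $(1,1)$ until the end.

**Phase 2 (race).** Initially, the arms of $\mathcal L$ are *active* and all pairs are *open*. Let $\underline S_i$ be the number of pairs settled in favor of $i$. Let $\overline S_i$ be $\underline S_i$ plus the number of open pairs containing $i$. For $n=1,2,\dots$:

1. While distinct active arms $i,j$ satisfy $\overline S_i\le\underline S_j$, deactivate one such $i$.
2. Stop if one arm is active. Also stop if two arms are active and their own pair is the only open pair meeting them.
3. Perform sweep $n$: compare once each open pair that contains an active arm. Settle it in favor of its empirical leader if its empirical mean differs from $1/2$ by more than $\epsilon_n$.

**Phase 3 (duel).** If one arm survives, compare it with itself until the end. If two survive, run on them an optimal two-armed algorithm for horizon $T$.

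### 4.2 Regret Analysis

**Pivotal pairs.** For $e=\{i,j\}$, let $S_i^e,S_j^e$ be the scores of $i,j$ without counting $e$. Call $e$ *pivotal* if
$$S_i^e=S_j^e\ge S_k\quad\text{for all }k\notin e,$$
and *strictly pivotal* if all these inequalities are strict. Neither property depends on $p_{ij}$. Let $\pi_K$ and $\pi_K'$ be the expected numbers of pivotal and strictly pivotal pairs.

#### 4.2.1 Reduction to Two Arms

**Proposition 1.** *For all $K\ge2$ and $T\ge1$,*
$$\Big|R^*(K,T)-\frac{\pi_K}{K-1}\,v(T)\Big|\le CK^4\log^2(KT),\qquad v(T)\asymp\sqrt T.$$

For example, $\pi_3=3/4$ and $\pi_4=3/8$. Hence $R^*(3,T)\sim\frac38v(T)$ and $R^*(4,T)\sim\frac18v(T)$.

The proof uses three lemmas, which are proved in Appendix B.

**Lemma 1.** *(i) $v(T)\asymp\sqrt T$.*

*(ii) Suppose a two-armed algorithm has expected loss $r(p)$ when $p_{12}=p$. Then, for $0<\eta\le1/2$,*
$$\int_{|p-1/2|<\eta}r(p)\,dp\ge v(T)-C\Lambda/\eta.$$

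Draw the Phase 2 outcomes of each pair in advance. Let $\mathcal E$ be the event that, for every pair and every $n\le T$, the mean of the first $n$ outcomes is within $\epsilon_n$ of the true value. Hoeffding's inequality gives $\mathbb P(\mathcal E^c)\le(KT)^{-4}$.

**Lemma 2.** *(i) On $\mathcal E$, the loss of a Phase 3 slot is $S^*-\max_{i\in\mathcal L}S_i$, plus the two-armed loss of that slot if two arms survive.*

*(ii) The expected total two-armed loss, restricted to the event that $\mathcal E$ holds and $\mathcal L$ contains every winner, is at most $\pi_Kv(T)$.*

*(iii) Let $\mathcal S$ be a set of arms determined by $G$. The expected length of Phase 2, restricted to $\mathcal E\cap\{\mathcal L\subseteq\mathcal S\}$, is at most*
$$CK^2\Lambda^2\;\mathbb E\sum_{\{i,j\}\subseteq\mathcal S}\frac1{1+|S_i-S_j|}.$$

Part (iii) holds because two arms can prolong the race only while at least two pairs meeting them are open. After $n$ sweeps, this has probability of order $1/n$, up to factors of $K$ and $\Lambda$.

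**Lemma 3.** *Every algorithm satisfies $L_\Gamma(T)\ge\pi_K'v(T)$ and $L_\Gamma(T)\ge\pi_K\big(v(T)-CK^2\Lambda^2\big)$.*

*Proof of Proposition 1.* Run Phases 2 and 3 with every arm listed. A slot loses at most $K$, so Lemma 2 bounds the total loss by
$$\pi_Kv(T)+CK^5\Lambda^2.\tag{2}$$
Lemma 3 and $\pi_K\le K^2$ give the lower bound. Lemma 1 gives the order of $v$. ∎

#### 4.2.2 All Numbers of Arms and All Horizons

**Theorem 1.** *For all $K\ge2$ and $T\ge1$,*
$$R^*(K,T)\asymp R_{\rm SRD}(T)\asymp\frac{\log\binom{T+K^2}{T}}{\sqrt{K\log K}}+\sqrt{\frac{T\log K}{K^3}}.$$

By (1), there are three regimes.

| Horizon | Order of $R^*(K,T)$ |
|---|---|
| $T\le K^2$ | $T\log(eK^2/T)/\sqrt{K\log K}$ |
| $K^2\le T\le K^6$ | $K^{3/2}\log(eT/K^2)/\sqrt{\log K}$ |
| $T\ge K^6$ | $\sqrt{T\log K}/K^{3/2}$ |

In terms of loss, the claimed rate is $s\Phi+\sqrt T/s$. We need three further lemmas, which are proved in Appendix C.

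**Lemma 4.** *For all $K\ge2$, $\pi_K\asymp\pi_K'\asymp1/s$.*

**Lemma 5.** *If $K\ge K_0$ and $K^{1.99}<T<K^{12}$, then $L_{\rm SRD}(T)\le Cs\Phi+\pi_Kv(T)$.*

**Lemma 6.** *If $K\ge K_0$ and $T\le K^{12}$, then every algorithm satisfies $L_\Gamma(T)\ge cs\Phi$.*

*Proof of Theorem 1.* Lemmas 1 and 4 give $\pi_Kv(T)\asymp\pi'_Kv(T)\asymp\sqrt T/s$. By Lemma 3, every algorithm loses at least $c\sqrt T/s$.

If $K<K_0$ or $T\ge K^{12}$, both $K^5\Lambda^2$ and $s\Phi$ are at most $C\sqrt T/s$, so (2) completes the proof.

Otherwise, Lemma 6 completes the lower bound. Lemma 5 gives the upper bound for $T>K^{1.99}$. For $T\le K^{1.99}$, SRD plays a fixed arm. The sub-Gaussian maximal inequality bounds its loss by $T\,\mathbb E(S^*-m)\le Tg$, which is at most $Cs\Phi$ by (1). ∎

The horizon need not be known. Let $f(T)$ be the rate in Theorem 1, and restart SRD in epochs of lengths $T_r=\max\{T:f(T)\le2^rf(1)\}$, $r\ge0$. If slot $T$ lies in epoch $r$, then $f(T)\ge2^{r-1}f(1)$, while the regret so far is at most $C2^{r+1}f(1)$.

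### 4.3 D-TS under Its Own Prior

D-TS [1] picks a first candidate $i$ by maximizing a sampled Copeland score over the arms with the largest optimistic score. D-TS$^+$ differs only in how it breaks ties at this step.

Let $B_{ki}$ count the observed wins of $k$ over $i$. For each $k\ne i$, both algorithms then draw a fresh $\theta_k\sim{\rm Beta}(B_{ki}+1,B_{ik}+1)$, and they set $\theta_i=1/2$. The second candidate maximizes $\theta_k$ among the *eligible* arms. These are $i$, the arms not yet compared with $i$, and the arms satisfying
$$\frac{B_{ki}}{B_{ki}+B_{ik}}-\sqrt{\frac{\alpha\log t}{B_{ki}+B_{ik}}}\le\frac12.$$

**Theorem 2.** *Let $K\ge5$, and let $\Gamma$ be D-TS or D-TS$^+$ with any $\alpha>1/2$. Then*
$$\liminf_{T\to\infty}\frac{R_\Gamma(T)}{\sqrt{T\log T}}\ge c\sqrt{K\log K},\qquad \liminf_{T\to\infty}\frac{R_\Gamma(T)}{R^*(K,T)\sqrt{\log T}}\ge cK^2.$$

The proof is in Appendix D. If a mediocre arm beats the winner by a margin below $\frac14\sqrt{\log T/T}$, it stays eligible and takes a constant fraction of the slots in expectation. About $K/2$ arms can play this role.

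## 5 Conclusions and Future Work

Under the uniform prior, the optimal Copeland regret consists of a search cost and the cost of one duel that is rarely needed. We determined their sum up to absolute constants, and showed that D-TS misses the optimal order.

The constants in the screening phase were chosen for the proof, and we have not evaluated SRD experimentally. It remains to find the exact constant in the search term, and to decide whether a small change to D-TS can attain Theorem 1.

# Appendices

## A Preliminary: Scores of a Random Tournament

We use two known facts.

**Negative association** [18, Proposition 1]. If the pairs are oriented independently, with arbitrary probabilities, then increasing functions of disjoint sets of scores have nonpositive covariance. This remains true after some orientations are fixed. Put $\nu(x)=\#\{i:S_i\ge x\}$ and $\lambda(x)=\mathbb E\nu(x)$. It follows that
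$$\mathbb E(1-q)^{\nu(x)}\le e^{-q\lambda(x)}\quad(0<q<1),\qquad \mathbb P(S^*<x)\le e^{-\lambda(x)}.\tag{3}$$

**Binomial estimates** [20, Chapter VII]. Let $X\sim{\rm Bin}(n,\frac12)$, with $n$ large and $\sqrt n\le z\le n^{0.6}$. Then
$$\mathbb P(X\ge\tfrac n2+z)\asymp\frac{\sqrt n}ze^{-2z^2/n},\qquad \mathbb P(X=\tfrac n2+z)\asymp\frac1{\sqrt n}e^{-2z^2/n},\tag{4}$$
where the second estimate requires $n/2+z$ to be an integer.

Hoeffding's inequality gives $\mathbb P(S_i\ge m+ag)\le K^{-a^2}$ for $a>0$. Define
$$x_0=\lceil m+0.99g\rceil,\qquad I=[x_0,m+2g]\cap\mathbb Z,\qquad \mathcal S_0=\{i:S_i\ge m+0.95g\}.$$
Then $\mathbb P(i\in\mathcal S_0)\le K^{-0.9}$.

**Lemma 7.** *For $K\ge K_0$:*

*(i) $K^{0.015}\le\lambda(x_0)\le K^{0.1}$.*

*(ii) For any $a>0$, at most $s+1$ integers $x\ge x_0$ have $\lambda(x)\in[a,2a]$.*

*(iii) If $K^{-1}\le a$ and $2a\le b\le K^{0.015}$, at least $cs\log(b/a)$ integers $x\in I$ have $\lambda(x)\in[a,b]$.*

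*Proof.* By (4), $\lambda(x_0)=K^{1-0.99^2+o(1)}$, which gives (i). For $x_0\le x\le K-1$,
$$\frac{\mathbb P(S_1=x+1)}{\mathbb P(S_1=x)}=\frac{K-1-x}{x+1}\le1-\frac{2(x-m)}K\le e^{-1/s}.$$
Hence $\lambda(x+1)\le e^{-1/s}\lambda(x)$, which gives (ii). For $x\in I$, (4) gives $\lambda(x)-\lambda(x+1)\le C\lambda(x)/s$. As $x$ crosses $I$, $\log\lambda(x)$ therefore falls from at least $0.015\ell$ to at most $-3\ell$ in steps of at most $C/s$. This gives (iii). ∎

Summing over dyadic ranges of $\lambda$ in (ii), we obtain, for $0<q\le1$,
$$\sum_{x\ge x_0}\min\{\lambda(x),e^{-q\lambda(x)}\}\le Cs\log\frac2q,\qquad \sum_{x\ge x_0}\lambda(x)^2e^{-c\lambda(x)}\le Cs.\tag{5}$$

## B Regret Analysis: Reduction to Two Arms

### B.1 Proof of Lemma 1

(i) With two arms, a slot loses $0$, $\frac12$ or $1$. Consider $p=\frac12\pm\Delta$ with $\Delta\le1/(8\sqrt T)$. The two laws of the history have KL divergence at most $16T\Delta^2\le1/4$, so their total variation distance is at most $1/2$. The two losses of any action sum to one. The average loss over the two signs is thus at least $1/4$ per slot. These gaps have prior probability $1/(4\sqrt T)$, so $v(T)\ge\sqrt T/16$.

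For the upper bound, compare the two arms and inspect the empirical mean after $n=1,2,4,\ldots\le T$ outcomes. Commit to the leader once the mean differs from $1/2$ by more than $a_n=\sqrt{\log(T/n)/n}$.

Under the prior, the number of wins in $n$ outcomes is uniform on $\{0,\dots,n\}$. So the test continues past $n$ with probability at most $(2na_n+1)/(n+1)$. Its expected length is at most $1+\sum_n(2na_n+1)\le C\sqrt T$, where the sum runs over inspection times. A wrong commitment at $n$ has probability at most
$$\mathbb E\,e^{-2n(a_n+\Delta)^2}\le2(n/T)^2n^{-1/2}.$$
Wrong commitments therefore cost at most $2\sum_nn^{3/2}/T\le C\sqrt T$.

(ii) Build a new algorithm. It compares the two arms, and commits to the leader as soon as the mean of $n$ outcomes differs from $1/2$ by more than $\epsilon_n$. If it has not committed after $n_\eta=\lfloor12\Lambda/\eta^2\rfloor+1$ outcomes, it starts the given algorithm afresh.

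Outside an event of probability at most $2T(KT)^{-6}$, all these means are within $\epsilon_n$ of $p$. In that case every commitment is correct, and continuing past $n$ requires $\Delta\le2\epsilon_n$. In particular, the given algorithm starts only if $\Delta<\eta$. The expected cost of the initial test is at most $1+\sum_{1\le n<n_\eta}4\epsilon_n\le C\Lambda/\eta$. Since the new algorithm loses at least $v(T)$, the claim follows. ∎

### B.2 Proof of Lemma 2

Work on $\mathcal E$. Every settled pair is settled correctly, so $\underline S_i\le S_i\le\overline S_i$.

Let $o_i=\overline S_i-\underline S_i$, and let $o_{ij}$ count the open pairs meeting $\{i,j\}$. After step 1, any two active arms satisfy
$$\overline S_i\ge\underline S_j+1,\qquad \overline S_j\ge\underline S_i+1.$$
Adding gives $o_i+o_j\ge2$. Hence either $o_{ij}\ge2$, or $\{i,j\}$ is the only open pair meeting these arms and $\underline S_i=\underline S_j$. Moreover,
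$$S_i-S_j\le\overline S_i-\underline S_j=o_i+o_j-(\overline S_j-\underline S_i)\le o_i+o_j-1\le o_{ij}.$$
By symmetry, $|S_i-S_j|\le o_{ij}$. If $o_{ij}\ge2$, then $1+|S_i-S_j|\le3(o_{ij}-1)$, so
$$o_{ij}\le\frac{3\,o_{ij}(o_{ij}-1)}{1+|S_i-S_j|}.\tag{6}$$

(i) The maximum of $\underline S$ over active arms never decreases, and every deactivated arm has score at most its final value. A sole survivor is therefore best in $\mathcal L$. If $e=\{i,j\}$ survives, then $S_i^e=S_j^e=y$ for some $y$, and every other listed arm has score at most $y$. The survivors have scores $y+1$ and $y$, according to the orientation of $e$. This proves (i).

(ii) If all winners are listed, then $S^*=y+1$, so unlisted arms also have score at most $y$. Thus $e$ is pivotal. Let $r(p)$ be the expected loss of the optimal two-armed algorithm over $T$ slots. Stopping it early cannot increase its loss. Since pivotality does not depend on $p_{ij}$, the quantity in (ii) is at most
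$$\sum_{i<j}\mathbb E\big[\mathbf 1(\{i,j\}\text{ pivotal})\,r(p_{ij})\big]=\pi_Kv(T).$$

(iii) Whenever a sweep is performed, each active arm $i$ has an active partner $j$ with $o_{ij}\ge2$. With two active arms, this follows from the stopping rule. With three or more, it holds because $o_{ij}=o_{ik}=1$ is impossible for distinct $i,j,k$.

Let $U_{ij}(n)$ count the pairs $e$ meeting $\{i,j\}$ with $\Delta_e\le2\epsilon_n$, where $\epsilon_0=\infty$. After $n$ sweeps, an open pair containing an active arm has been compared exactly $n$ times. So $o_{ij}\le U_{ij}(n)$ for active $i,j$. By (6), if $\mathcal L\subseteq\mathcal S$, the length of sweep $n+1$ is at most
$$\sum_{\{i,j\}\subseteq\mathcal S}\frac{3\,U_{ij}(n)(U_{ij}(n)-1)}{1+|S_i-S_j|}.$$
Given $G$, $U_{ij}(n)$ is binomial with parameters $2K-3$ and $\min(1,4\epsilon_n)$. Its second factorial moment is at most $4K^2\min(1,48\Lambda/n)$. Summing over $0\le n<T$ proves (iii). ∎

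### B.3 Proof of Lemma 3

Condition on all entries except that of $e=\{i,j\}$, and suppose that $e$ is pivotal. Under either orientation of $e$, an action involving a third arm loses at least $1/2$. Its outcome can be simulated from the conditioned entries.

Replace each such action by $(i,j)$, which loses exactly $1/2$, and give $\Gamma$ the simulated outcome. This produces a two-armed algorithm whose expected loss is at most that of $\Gamma$ for every $p_{ij}$. So the conditional loss of $\Gamma$ is at least $v(T)$.

A tournament has at most one strictly pivotal pair, because its members are the only arms of score at least $S^*-1$. This proves the first bound.

For the second bound, we may assume $K\ge3$. Put $\eta_e=\min_{e'\ne e}\Delta_{e'}$. This variable is independent of $G$ and has density at most $K^2$. The events $\{\Delta_e<\eta_e\}$ are disjoint, so Lemma 1(ii) gives
$$L_\Gamma(T)\ge\pi_K\,\mathbb E\big(v(T)-C\Lambda/\eta_e\big)^+\ge\pi_K\big(v(T)-\mathbb E\min\{T,C\Lambda/\eta_e\}\big).$$
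Splitting at $\eta_e=1/T$ bounds the last expectation by $CK^2\Lambda^2$. ∎

## C Regret Analysis: All Numbers of Arms and All Horizons

### C.1 Proof of Lemma 4

Two arms that both beat all the remaining arms form a strictly pivotal pair. So $0<\pi_K'\le\pi_K$, and we may assume $K\ge K_0$.

Take $e=\{1,2\}$, and let $M$ be the maximum score within the subtournament on $\{3,\dots,K\}$. The variables $S_1^e,S_2^e,M$ are independent, and $M\le\max_{k\ge3}S_k\le M+2$. With $\beta(x)=\mathbb P(S_1^e=x)$,
$$\binom K2\sum_x\beta(x)^2\,\mathbb P(M\le x-3)\le\pi_K'\le\pi_K\le\binom K2\sum_x\beta(x)^2\,\mathbb P(M\le x).$$
For $x\in I$, (4) gives $K\beta(x)\asymp\lambda(x)/s$. Applying (3), (4) and a union bound to the subtournament gives
$$\mathbb P(M\le x)\le e^{-c\lambda(x)},\qquad \mathbb P(M\le x-3)\ge1-C\lambda(x).$$

In the upper bound, $I$ contributes at most $C/s$ by (5). Smaller $x$ contribute at most $K^2e^{-c\lambda(x_0)}$, and larger $x$ at most $K^2\cdot K^{-8}$.

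In the lower bound, keep the $x\in I$ with $\lambda(x)\in[a,2a]$, for a small absolute constant $a$. By Lemma 7 there are at least $cs$ of them, and each contributes at least $c/s^2$. ∎

### C.2 Proof of Lemma 5

Here $\Phi\ge cK^{1.99}$, and the total loss never exceeds $K^{13}$. For the analysis, let Phase 1 run to completion even if it passes the horizon.

**Exceptional events.** Let $f_\kappa(p)=\mathbb P({\rm Bin}(\kappa,p)>\kappa/2)$. Given the matrix, the trials of arm $i$ are independent with mean $b_i=(K-1)^{-1}\sum_{j\ne i}f_\kappa(p_{ij})$.

For fixed $i$, the variables $f_\kappa(p_{ij})-\mathbf 1(p_{ij}>1/2)$ are independent, centered and bounded by one. Their variance tends to zero as $\kappa\to\infty$. Fix $\kappa$ so that it is at most $10^{-6}$. By the Bernstein and Hoeffding inequalities, the event
$$\mathcal G=\big\{|(K-1)b_i-S_i|\le0.01g\ \text{ and }\ |S_i-m|\le5g\ \text{ for all }i\big\}$$
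has probability at least $1-K^{-20}$. On $\mathcal G$, a slot loses at most $10g$. Given a matrix in $\mathcal G$, a tested arm behaves as follows.

- If $S_i\ge x_0$, its walk has drift at least $0.01\mu$. By Hoeffding's lemma, $e^{-0.08\mu W_n}$ is a supermartingale. The arm is rejected with probability at most $e^{-0.08\mu h}\le\delta$.
- If $i\notin\mathcal S_0$, the drift is at most $-0.01\mu$. By Wald's identity, the expected number of trials is at most $100(h+1)/\mu\le Cs^2\log(1/\delta)$. Since $h\le0.005\mu K^{3/2}$, Hoeffding's inequality shows that the arm is listed with probability at most $e^{-c\sqrt K}$.

The complement of $\mathcal G\cap\mathcal E\cap\{\mathcal L\subseteq\mathcal S_0\}$ thus contributes at most $C$ to the loss. On this event, there are four costs to bound.

**a) Screening.** Since $\mathbb E|\mathcal S_0|\le K^{0.1}$, this costs at most
$$Cg\big(\rho Ks^2\log(1/\delta)+K^{1.6}\big)\le Cs\big(\rho K^2\log(1/\delta)+\ell K^{1.6}\big)\le Cs\Phi.$$

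**b) Racing.** Given the pairs containing $i$, the score $S_j$ is ${\rm Bin}(K-2,\frac12)$ plus $0$ or $1$. By (4) and unimodality, each value of at least $m+0.95g$ has probability at most $CK^{-1.4}$. Therefore
$$\mathbb E\sum_{\{i,j\}\subseteq\mathcal S_0}\frac1{1+|S_i-S_j|}\le CK^2\cdot K^{-0.9}\cdot K^{-1.4}\,\ell.$$
By Lemma 2(iii), racing costs at most $CgK^{1.7}\ell^3\le Cs\Phi$.

**c) Missing the top score.** Let $D=S^*-\max_{i\in\mathcal L}S_i$, with $D=S^*-S_1$ for an empty list. Given a matrix in $\mathcal G$, the arms of score at least $x_0$ are listed independently, each with probability at least $q=\rho(1-\delta)$. Hence
$$\mathbb E[D\mathbf 1_{\mathcal G}]\le K\,\mathbb E(1-q)^{\nu(x_0)}+\sum_{x>x_0}\mathbb E\big[(1-q)^{\nu(x)}\mathbf 1(\nu(x)\ge1)\big].$$
Since $q\ge K^{-0.01}/2$, (3) bounds the first term by $K\exp(-K^{0.005}/2)\le1/T$.

If $T\le K^2$, then $q=T/(2K^2)$. By (3) and (5), the sum is at most $Cs\log(4K^2/T)$.

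If $T>K^2$, then $1-q=\delta$, and $\delta^\nu\le2\delta\,2^{-\nu}$ for $\nu\ge1$. By (3) and (5) with parameter $1/2$, the sum is at most $Cs\delta$.

In both cases, $T\,\mathbb E[D\mathbf 1_{\mathcal G}]\le Cs\Phi$.

**d) The duel.** If $T\le K^2$, the two-armed loss is at most $T\le Cs\Phi$. If $T>K^2$, the probability that $\mathcal G$ holds and some winner is unlisted is at most $e^{-\lambda(x_0)}+\delta\lambda(x_0)$. That event contributes at most $CK^{2.1}\le Cs\Phi$ of two-armed loss. Lemma 2(ii) bounds the rest by $\pi_Kv(T)$. ∎

### C.3 Proof of Lemma 6

Reveal $p_{ij}$ exactly when $\{i,j\}$ is first compared. Let $\mathcal F$ consist of the history of all $T$ slots and the revealed entries. Given $\mathcal F$, the unrevealed pairs have independent fair orientations. Let $Q$ be the number of revealed pairs, and put
$$u=\max\{\ell\,\mathbb EQ/K^2,\ K^{-0.01}\},\qquad\text{so that}\quad \mathbb EQ\le uKs^2.$$
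We prove three inequalities, for absolute constants $C_0$ and $u_0\le1/16$:
$$L_\Gamma(T)\ge csK^2u\qquad\text{if }u>K^{-0.01},\tag{7}$$
$$L_\Gamma(T)\ge csTe^{-C_0u}\qquad\text{if }u\le\ell/40,\tag{8}$$
$$L_\Gamma(T)\ge csT\log(1/u)\qquad\text{if }u\le u_0.\tag{9}$$

**Proof of (7).** If $S^*\ge x_0$, comparing a pair not contained in $\mathcal S_0$ loses at least $0.02g$. By negative association, $\mathcal S_0$ contains at most $K^{0.2}$ pairs in expectation. Thus
$$L_\Gamma(T)\ge0.02g\big(\mathbb EQ-K^{0.2}-K^2e^{-\lambda(x_0)}\big).$$
When $u>K^{-0.01}$, we have $\mathbb EQ=uKs^2$, and (7) follows.

**A posterior estimate.** Every arm played is $\mathcal F$-measurable. For (8) and (9), it is therefore enough to bound from below, for an arbitrary $\mathcal F$-measurable arm $a$,
$$\mathbb E(S^*-S_a)=\sum_x\mathbb P(S_a<x\le S^*).\tag{10}$$

Fix $x\in I$. Suppose that an arm has $n$ revealed pairs and wins $n/2+y$ of them. Let $\psi(n,y)$ be the conditional probability that its score is at least $x$. For $n\le K/2$ and $|y|\le g/2$, (4) gives
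$$\psi(n,y)\asymp\ell^{-1/2}\exp\Big(-\frac{2(x-m-y)^2}{K-1-n}\Big).$$
Since $\psi(0,0)=\lambda(x)/K$ and $g/K\asymp1/s$,
$$\Big|\log\frac{K\psi(n,y)}{\lambda(x)}\Big|\le C\Big(1+\frac{|y|}s+\frac n{s^2}\Big).\tag{11}$$

**Proof of (8).** Let $(n_i,y_i)$ be these statistics for arm $i$ after slot $T$. Each newly revealed pair containing $i$ adds a fair $\pm\frac12$ to $y_i$, so $\mathbb Ey_i^2=\mathbb En_i/4$. Hence $\mathbb E\sum_i(n_i+y_i^2)=\frac52\mathbb EQ$, and the event
$$H=\Big\{\sum_i(n_i+y_i^2)\le10uKs^2\Big\}$$
has probability at least $3/4$. On $H$, at least $K/2$ arms satisfy $n_i+y_i^2\le20us^2\le K/2$, so (11) applies to them.

Take $x\in I$ with $\lambda(x)\in[\frac18,\frac14]$. On $H$, (11) gives $\sum_{i\ne a}\psi(n_i,y_i)\ge ce^{-C_0u}$. Conditional negative association then gives
$$\mathbb P\big(\max_{i\ne a}S_i\ge x\mid\mathcal F\big)\ge1-\exp\Big(-\sum_{i\ne a}\psi(n_i,y_i)\Big)\ge ce^{-C_0u}.$$
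It also shows that, given $\mathcal F$, this event is nonnegatively correlated with $\{S_a<x\}$. Therefore
$$\mathbb P(S_a<x\le S^*)\ge ce^{-C_0u}\,\mathbb P(H,\ S_a<x)\ge ce^{-C_0u}\big(\tfrac34-\lambda(x)\big).$$
There are at least $cs$ such $x$, so (10) proves (8).

**Proof of (9).** Put $n_0=\lceil s^2\rceil$. After slot $T$, reveal further pairs containing $a$ until it has at least $n_0$ revealed pairs. Call this stopping time $\sigma$. Then reveal all remaining pairs, one at a time.

Let $\tau_i$ be the time at which the $n_0$-th pair containing $i$ is revealed. The event $H_i=\{\tau_i\le\sigma\}$ is determined at time $\tau_i$, and it holds for $i=a$. Counting endpoints of revealed pairs gives
$$\sum_i\mathbb P(H_i)\le2(\mathbb EQ+n_0)/n_0\le4uK.$$

At time $\tau_i$, the centered number of wins $Y_i$ has the law of ${\rm Bin}(n_0,\frac12)-n_0/2$. So $\mathbb Ee^{C|Y_i|/s}$ is bounded by an absolute constant, and $\mathbb P(|Y_i|>g/2)\le2e^{-c\ell^2}$. For $x\in I$ with $\lambda(x)\ge1$, (11) now gives $\mathbb E\psi(n_0,Y_i)^2\le C(\lambda(x)/K)^2$. Two applications of the Cauchy–Schwarz inequality yield
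$$\mathbb P(S_a\ge x)\le\sum_i\mathbb E\big[\mathbf 1_{H_i}\psi(n_0,Y_i)\big]\le\frac{C\lambda(x)}K\sum_i\sqrt{\mathbb P(H_i)}\le C\sqrt u\,\lambda(x).$$

Suppose that $1\le\lambda(x)\le u^{-1/4}$ and that $u_0$ is small enough. By (3), the corresponding term of (10) is at least $1-e^{-1}-Cu^{1/4}\ge\frac12$. Lemma 7 supplies at least $cs\log(1/u)$ such terms, which proves (9).

**Combining the bounds.** If $u=K^{-0.01}$, then (9) and $\Phi\le T\log(K^2+1)$ prove the lemma. Otherwise (7) is available. Put $r=T/K^2$.

If $r\le1$, use (7) when $u\ge u_0\sqrt r$, and (9) when $u<u_0\sqrt r$. Either gives $L_\Gamma(T)\ge csT\log(e/r)$.

If $1<r\le K^{10}$, fix an absolute constant $c_0\le1/(2C_0)$ such that $c_0\log(eK^{10})\le\ell/40$. Use (7) when $u\ge c_0\log(er)$. Otherwise, (8) gives $L_\Gamma(T)\ge csK^2\sqrt r$. Either way, $L_\Gamma(T)\ge csK^2\log(er)$.

By (1), this proves the lemma. ∎

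## D Proof of Theorem 2

We use two bounds from [1, Lemmas 1–3]. Their proofs do not depend on the tie-breaking rule.

- A pair with $p_{ik}\ne1/2$ is compared $O(\log T)$ times in expectation. The constant depends only on $\alpha$ and $p_{ik}$.
- A non-winner $i$ is compared with itself $O(1)$ times in expectation. The constant depends only on $K$, $\alpha$ and $(p_{ki})_k$.

Fix a tournament with a unique winner $w$, and an arm $j$ that beats $w$. Put $e=\{w,j\}$. Fix positive gaps for all other pairs, and let
$$0<\Delta_e\le\Delta_T:=\tfrac14\sqrt{\log T/T}.$$
We show that the expected loss is at least $cT(S_w-S_j)$ for large $T$, uniformly in $\Delta_e$. Draw the outcomes of $e$ in advance, and let $B_n$ count the wins of $j$ among the first $n$.

**Arm $j$ stays eligible.** Let $F_1$ be the event that $B_n/n\le p_{jw}+\frac14\sqrt{\log T/n}$ for all $1\le n\le T$. Hoeffding's maximal inequality on dyadic blocks gives $\mathbb P(F_1^c)\le(1+\log_2T)T^{-1/16}$. On $F_1$, for $t\ge\sqrt T$,
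$$B_n/n-\tfrac12\le\tfrac12\sqrt{\log T/n}\le\sqrt{\alpha\log t/n}.$$
So in these slots, $j$ is eligible whenever the first candidate is $w$.

**Its sample often exceeds $1/2$.** After $n\ge1$ comparisons of $e$, the probability that $\theta_j>1/2$ is
$$q_n=\mathbb P\big({\rm Bin}(n+1,\tfrac12)\le B_n\mid B_n\big)\ge c\exp(-Cd_n^2/n),\qquad d_n=(n/2-B_n)^+.$$
Here we used the beta–binomial identity and the standard bound $\mathbb P({\rm Bin}(n,\frac12)\le n/2-d)\ge ce^{-Cd^2/n}$ for $0\le d\le n/2$. Also, $q_0=1/2$.

Since $p_{jw}>1/2$, the variable $z_r=2^{-r/2}\max_{n<2^{r+1}}d_n$ satisfies $\mathbb P(z_r>z)\le e^{-z^2}$. For a small absolute constant $\gamma\in(0,1]$, it follows that
$$\mathbb E\max_{2^r\le n<2^{r+1}}q_n^{-\gamma}\le C.$$
Subadditivity of $x\mapsto x^\gamma$ gives $\mathbb E(\sum_{n<N}1/q_n)^\gamma\le CN^\gamma$ for every $N\ge1$. Hence, for an absolute constant $C_1\ge1$, the event
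$$F_2=\Big\{\sum_{n<N}1/q_n\le C_1N\Big\}$$
has probability at least $0.9$. Take $N=\lfloor T/(10C_1)\rfloor$.

**Many slots involve $j$.** Condition on an outcome sequence of $e$ in $F_1\cap F_2$. We use the comparison argument of [21] and [1, Lemma 7].

Consider a slot $t\ge\sqrt T$ preceded by $n$ comparisons of $e$. The action $(w,w)$ requires the first candidate to be $w$, and all eligible arms outside $e$ to have samples below $1/2$. Given this, the action is $(w,j)$ with probability $q_n$ and $(w,w)$ otherwise. So, given the history, $(w,w)$ is at most $1/q_n$ times as likely as $(w,j)$.

Let $M$ count the slots $t\in[\sqrt T,T]$ in which $(w,w)$ is played while $e$ has fewer than $N$ comparisons. The action $(w,j)$ occurs at most once for each $n$. The conditional mean of $M$ is thus at most $\sum_{n<N}1/q_n\le T/10$, and $M\le T/2$ with conditional probability at least $0.8$.

By the bounds from [1], actions involving an arm outside $e$ occupy $O(\log T)$ slots in expectation, uniformly in $\Delta_e$. For large $T$, with probability at least $1/2$, they occupy at most $T/4$ slots and $M\le T/2$.

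On that event, either $e$ is compared at least $N$ times, or at least $T/4-\sqrt T\ge N$ slots involve $j$. Each slot involving $j$ loses at least $(S_w-S_j)/2$. This proves the claimed expected loss.

**Averaging over the prior.** For a fixed tournament, the events
$$\{\Delta_{\{w,j\}}\le\Delta_T<\Delta_{e'}\text{ for all }e'\ne\{w,j\}\}$$
are disjoint as $j$ varies. Integrate over $\Delta_{\{w,j\}}$, and apply Fatou's lemma to the other gaps. This gives
$$\liminf_{T\to\infty}\frac{L_\Gamma(T)}{\sqrt{T\log T}}\ge c\,\mathbb E\Big[\mathbf 1(\text{the winner }w\text{ is unique})\sum_{j\text{ beats }w}(S_w-S_j)\Big].\tag{12}$$

As $K\to\infty$, the winner is unique with probability tending to one [17, Theorem 1]. By Appendix A, the events $x_0\le S^*\le m+2g$ and $|\mathcal S_0|\le K^{0.2}$ also have probability tending to one. On these events, at least $K/3$ arms outside $\mathcal S_0$ beat $w$, and each has $S_w-S_j\ge0.04g$. So the expectation in (12) is at least $cKg$ for large $K$.

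For each of the finitely many remaining $K\ge5$, it suffices to show that the expectation is positive. Start from the transitive tournament in which smaller indices win, and reverse $\{1,K\}$ and $\{2,K\}$. Arm 1 has score $K-2$, and every other arm has score at most $K-3$. Thus arm 1 is the unique winner, and it loses to arm $K$.

Dividing (12) by $K-1$ proves the first assertion. The second follows from Theorem 1. ∎
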